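\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\st}{\mathrm{s.t.}\;}
\newcommand{\bx}{\bar{x}}
\newcommand{\by}{\bar{y}}
\DeclareMathOperator{\vol}{vol}

\title{A note on the lower-level accuracy needed in\\ semi-infinite program bounding methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds for a semi-infinite program are commonly computed by adding violated constraints to a finite relaxation, one at a time.
Harwood, Papageorgiou and Trespalacios~\cite{hpt} showed that these bounds converge if each added constraint attains a fixed fraction $\alpha$ of the largest violation.
We let the fraction $\alpha_k$ depend on the iteration and determine exactly which sequences guarantee convergence, for continuous, for Lipschitz, and for twice continuously differentiable constraints.
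In the last case the condition is $\sum_k\alpha_k^{(d+1)/2}=\infty$, where $d$ is the smaller of the number $n$ of decision variables and the number $m$ of lower-level variables.
In this case we also find the worst-case infeasibility after any number of iterations, up to absolute constants.
For fixed $\alpha$, an $\epsilon$-feasible point is reached in $O(\epsilon^{-d/2})$ iterations, compared with $O(\epsilon^{-n})$ from the known packing argument.
\end{abstract}

\section{Introduction}

The subject of this note is how accurately the subproblems must be solved when a semi-infinite program (SIP) is bounded from below by adaptive discretization.
The sufficient condition of \cite{hpt} is replaced with conditions that are both necessary and sufficient, and a sharp rate is obtained for smooth constraints.
We keep the notation of \cite{hpt} where we can.

The problem is
\begin{alignat}{2}
\tag{SIP}\label{eq:sip}
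f^*=\inf_x\; & f(x)\\
\notag \st & x\in X,\\
\notag & g(x,y)\le 0,\;\forall y\in Y.
\end{alignat}
Throughout, $X\subset\R^n$ and $Y\subset\R^m$ are nonempty and compact, $n,m\ge1$, and $f$ and $g$ are continuous.
No convexity is assumed.
The infeasibility of a point $x$ is measured by the lower-level program
\begin{equation}
\tag{LLP}\label{eq:llp}
g^*(x)=\max_y\set{g(x,y):y\in Y},
\end{equation}
and $x\in X$ is called $\epsilon$-feasible if $g^*(x)\le\epsilon$.

Blankenship and Falk~\cite{bf} obtain convergent lower bounds by repeatedly adding a maximizer of \eqref{eq:llp} to a finite discretization of $Y$.
Mitsos~\cite{mitsos} allows any violated constraint to be added.
It is shown in \cite{hpt} that this can fail, and that a fixed relative accuracy restores convergence.
Absolute tolerances are treated in \cite{dm}, and the assumptions are relaxed in \cite{jdm} to cover some problems with unbounded variables.

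The general iteration bound for the method of \cite{bf} is $O(\epsilon^{-n})$ for Lipschitz constraints.
It comes from a packing argument of Mutapcic and Boyd~\cite{mb}; see \cite[Theorem~5]{tjk}.
Turan, J\"aschke and Kannan~\cite{tjk} also prove bounds of order $\epsilon^{-m}$ and $\epsilon^{-n/2}$, but for other methods, which optimize the whole discretization or use affine approximations of the lower-level solution map.
The exponent $n/2$ is familiar from smooth black-box global optimization as well~\cite{vit}.
For fixed relative accuracy, Oustry and Cerulli~\cite{oc} prove an $O(1/k)$ rate for strictly feasible convex problems with $f$ strongly convex and $g$ linear in $x$.

We ask which \emph{sequences} of relative accuracies guarantee convergence.
The question is modeled on the one for weak greedy algorithms in Hilbert space, answered by Temlyakov~\cite{tem} and, in closed form, by Novikov~\cite{nov}.
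We are not aware of an earlier answer for \eqref{eq:sip}.
Ours is Theorem~\ref{thm:main}, and the rate is Theorem~\ref{thm:rate}.

\section{Sketch of the procedure and the known claim}

A \emph{schedule} is any sequence $\alpha=(\alpha_k)_{k\ge1}$ in $[0,1]$.
The procedure starts from a finite set $Y^{LBD,1}\subset Y$.
At iteration $k$ it finds a global minimizer $\bx^k$ of the lower bounding problem
\begin{equation}
\label{eq:lbd}
f^{LBD,k}=\inf_x\set{f(x): x\in X,\; g(x,y)\le0\;\;\forall y\in Y^{LBD,k}}.
\end{equation}
It stops if \eqref{eq:lbd} is infeasible or if $g^*(\bx^k)\le0$.
In both cases $f^{LBD,k}=f^*$, and we give all later bounds this value.
Otherwise it makes a \emph{cut}: it finds $\by^k\in Y$ with
\begin{equation}
\label{eq:oracle}
g(\bx^k,\by^k)>0\qquad\text{and}\qquad g(\bx^k,\by^k)\ge\alpha_k\,g^*(\bx^k),
\end{equation}
and sets $Y^{LBD,k+1}=Y^{LBD,k}\cup\set{\by^k}$.
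Thus $\alpha_k=1$ is the rule of \cite{bf} and $\alpha_k=0$ is the rule of \cite{mitsos}.
A \emph{run} is any sequence of choices that obeys these rules.
In every run the bounds are nondecreasing and at most $f^*$, and
\begin{equation}
\label{eq:later}
g(\bx^\ell,\by^k)\le0\qquad\text{whenever }\ell>k.
\end{equation}

Fix $n$ and $m$.
We call a schedule \emph{safe} for a class of constraint functions if $f^{LBD,k}\to f^*$ in every run on every instance of \eqref{eq:sip} with $g$ in that class.
In these terms the result to be improved reads as follows.

\begin{lemma}[Lemma~2 in \cite{hpt}]
\label{lem:known}
A constant schedule with value in $(0,1)$ is safe for continuous $g$.
\end{lemma}

We will use the last step of the proof in \cite{hpt}, which we record separately.

\begin{lemma}
\label{lem:feas}
If $f^{LBD,k}\not\to f^*$, then the run makes infinitely many cuts and there is $\epsilon>0$ with $g^*(\bx^k)\ge\epsilon$ for all $k$.
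\end{lemma}
\begin{proof}
The run cannot stop, so $g^*(\bx^k)>0$ for all $k$.
If there were no such $\epsilon$, then along some subsequence $g^*(\bx^k)\to0$ and $\bx^k\to x^*\in X$.
By continuity $g(x^*,y)\le0$ for each $y\in Y$.
Since the bounds are monotone, $f^*\le f(x^*)=\lim_k f^{LBD,k}\le f^*$, a contradiction.
\end{proof}

\section{Sharpening}

Three measures of the size of a schedule will appear.
For a positive integer $d$, which will be clear from the context, let
\[
A_N=\sum_{k=1}^N\alpha_k^{(d+1)/2},\qquad N\in\set{1,2,\dots,\infty}.
\]
Next, let
\[
S_d^{\downarrow}(\alpha)=\sup\Big\{\sum_{k\in I}b_k^d\;:\;I\text{ finite},\;\;0\le b_k\le\alpha_k,\;\;(b_k)_{k\in I}\text{ nonincreasing}\Big\},
\]
and define $S_d^{\uparrow}(\alpha)$ in the same way with ``nondecreasing'' in place of ``nonincreasing''.
These two definitions apply to finite sequences too.

\subsection{Counterexamples}

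We first construct runs in which the bounds stall.
To keep the violations positive, we work with
\[
\beta_k=\max\set{\alpha_k,2^{-k}}.
\]
Passing from $\alpha$ to $\beta$ increases each of $A_N$, $S_d^\downarrow$ and $S_d^\uparrow$ by at most $1$.
For the last two, split $I$ according to whether $b_k\le\alpha_k$.

The first counterexample has a linear objective and a quadratic constraint.
For $0<\epsilon\le1/128$, consider
\begin{alignat}{2}
\tag{CEx}\label{eq:cex}
\inf_x\; & x_1\\
\notag \st & x\in X=\set{x\in\R^d:\norm{x}\le\tfrac12},\\
\notag & \epsilon-\norm{x-y}^2\le0,\;\forall y\in Y=\set{y\in\R^d:\norm{y}\le1,\;y_1\le0}.
\end{alignat}
All norms are Euclidean.
The distance from $x\in X$ to $Y$ is $\max\set{x_1,0}$.
Hence $f^*=\sqrt\epsilon$, there are strictly feasible points, and $g^*(x)=\epsilon$ whenever $x_1\le0$.
Each cut removes an open ball, and we place it so that only a thin cap of it is new.
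We write $\omega_d$ for the volume of the unit ball in $\R^d$, with $\omega_0=1$.

\begin{lemma}
\label{lem:cex}
Let $N\le\infty$ be such that $A_N<\infty$, and let $\epsilon=\frac1{128}(1+A_N)^{-2/d}$.
Apply the procedure to \eqref{eq:cex} with $Y^{LBD,1}=\emptyset$ and
\[
\by^k=\bx^k-\sqrt{(1-\beta_k)\epsilon}\;e_1,
\]
where $e_1$ is the first unit vector.
However the minimizers $\bx^k$ are chosen, every iteration $k\le N$ makes a cut satisfying \eqref{eq:oracle}, and
\[
g^*(\bx^k)=\epsilon,\qquad f^{LBD,k}\le-\tfrac14<0<f^*.
\]
\end{lemma}
\begin{proof}
Let $P=\set{x\in X:x_1\le-1/4}$.
If $\bx^k\in P$, then $\by^k\in Y$, $g^*(\bx^k)=\epsilon$ and $g(\bx^k,\by^k)=\beta_k\epsilon$, so all assertions hold at iteration $k$.
We show by induction that \eqref{eq:lbd} has a feasible point in $P$, which forces $\bx^k\in P$.

Suppose this holds for the iterations before $k$.
Let $x\in X$ be infeasible at iteration $k$, and let $j<k$ be the first index with $g(x,\by^j)>0$.
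Then $x$ was feasible at iteration $j$, so $x_1\ge\bx^j_1$.
Hence $x$ lies in the cap
\[
C_j=\set{x\in\R^d:\norm{x-\by^j}<\sqrt\epsilon,\;\;x_1-\by^j_1\ge\sqrt{(1-\beta_j)\epsilon}}.
\]
This cap fits in a cylinder of radius $\sqrt{\beta_j\epsilon}$ and height $(1-\sqrt{1-\beta_j})\sqrt\epsilon\le\beta_j\sqrt\epsilon$.
The unit ball contains a double cone of volume $2\omega_{d-1}/d$, so $\omega_{d-1}\le\frac d2\omega_d\le2^{d/2}\omega_d$.
Therefore
\[
\sum_{j<k}\vol C_j\le\omega_{d-1}\epsilon^{d/2}\sum_{j<k}\beta_j^{(d+1)/2}
<\omega_d(2\epsilon)^{d/2}(1+A_N)=\omega_d8^{-d}.
\]
The set $P$ contains the ball of radius $1/8$ about $-\frac38e_1$.
So the caps do not cover $P$, and some point of $P$ is feasible at iteration $k$.
\end{proof}

When $g$ is only Lipschitz, a cut may remove no more than a small ball about $\bx^k$.
The difficulty is then to fit the iterates into a bounded set when the radii come in an arbitrary order.
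The placement rule in the next proof resembles the buddy system of storage allocation~\cite{knowlton}.

\begin{lemma}
\label{lem:place}
If $S_d^\uparrow(\beta)<\infty$, there is a bounded sequence $(z^k)$ in $\R^d$ with $\norm{z^\ell-z^k}\ge\beta_\ell$ for all $\ell>k$.
If $S_d^\downarrow(\beta)<\infty$, there is a bounded sequence with $\norm{z^\ell-z^k}\ge\beta_k$ for all $\ell>k$.
\end{lemma}
\begin{proof}
Consider first any finite list $\beta_1,\dots,\beta_N$ in $(0,1]$ with $S_d^\uparrow\le S$, and let $Q=\lfloor S\rfloor+3$.
For $j\ge0$, divide $[0,Q)^d$ into half-open dyadic cubes of side $2^{-j}$, the cubes of \emph{level} $j$.
The \emph{ancestors} of a cube are the cubes of lower level that contain it.
We place the points in order, and call a cube \emph{occupied} or \emph{empty} according to whether it contains a point already placed.

Let $U_j(\ell)$ be the total volume of the occupied cubes of level $j$ after $\ell$ points are placed.
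Let $P_j(\ell)$ be the value of $S_d^\uparrow$ for the list $(\min\set{\beta_k,2^{-j}})_{k\le\ell}$.
It is nondecreasing in $\ell$, nonincreasing in $j$, and at most $S$.
We maintain the inequalities
\begin{equation}
\label{eq:inv}
U_j(\ell)\le P_j(\ell)+2\cdot2^{-jd},\qquad\forall j\ge0,
\end{equation}
which are trivial for $\ell=0$.

To place $z^\ell$, take $i\ge0$ with $2^{-i}\le\beta_\ell<2^{1-i}$.
Since $U_0(\ell-1)\le S+2<Q^d$, some cube of level $0$ is empty, and hence so is some cube of level $i$.
Among the empty cubes of level $i$ choose one with the most occupied ancestors, and let $z^\ell$ be its center.
Its distance from every earlier point is at least $2^{-i-1}>\beta_\ell/4$.

We check \eqref{eq:inv}.
If $j\ge i$, then $U_j$ grows by at most $2^{-jd}$, while $P_j$ grows by at least this amount because we may append $b_\ell=2^{-j}$.
Now let $j<i$, and suppose that $U_j$ grows, as otherwise there is nothing to prove.
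Then the level-$j$ ancestor of the chosen cube was empty, so the chosen cube had at most $j$ occupied ancestors.
An empty cube of level $i$ inside an occupied cube of level $j$ would have had at least $j+1$, so there was none.
Thus $U_j(\ell-1)=U_i(\ell-1)$, and
\[
U_j(\ell)=U_i(\ell-1)+2^{-jd}\le P_i(\ell-1)+2\cdot2^{-id}+2^{-jd}\le P_j(\ell)+2\cdot2^{-jd}.
\]
This completes the placement.
Multiplying by $4$ gives points of $[0,4Q]^d$ with $\norm{z^\ell-z^k}\ge\beta_\ell$ for $k<\ell\le N$.

For the first assertion, apply this to $\beta_1,\dots,\beta_N$ with $S=S_d^\uparrow(\beta)$.
For the second, apply it to $\beta_N,\dots,\beta_1$ with $S=S_d^\downarrow(\beta)$, and reverse the order of the resulting points.
In both cases $Q$ does not depend on $N$.
By a diagonal argument there is a sequence $N\to\infty$ along which the $k$th point converges for every $k$.
The limits satisfy the required inequalities.
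\end{proof}

Separated sequences of these two kinds can be turned into a failing run.

\begin{lemma}
\label{lem:real}
Suppose that $\alpha_k\to0$.
Let $r_k\in(0,1]$, and let $(x^k)\subset\R^n$ and $(y^k)\subset\R^m$ be bounded sequences with
\begin{equation}
\label{eq:sep}
\norm{x^\ell-x^k}\ge r_k,\qquad\norm{y^\ell-y^k}\ge r_\ell,\qquad\forall\ell>k.
\end{equation}
Then there are an instance of \eqref{eq:sip} and a run on it with $f^{LBD,k}\to0$ and $f^*=1$, in which every lower bounding problem has a unique minimizer.
If $r_k=\beta_k$ for all $k$, then $f$ and $g$ can be taken Lipschitz.
\end{lemma}
\begin{proof}
Let $R$ bound the norms of all $x^k$ and $y^k$.
Let $X$ and $Y$ be the closed balls about the origin of radii $R+3$ and $R+2$, respectively.
Writing $t_+=\max\set{t,0}$, define
\begin{align*}
h(x,y)&=\sup_k\;\beta_k\Big(1-\frac{\norm{x-x^k}+\norm{y-y^k}}{r_k}\Big)_+,\\
g(x,y)&=\max\big\{h(x,y),\;\min\set{R+2-\norm{x},\;\norm{y}-R-1}\big\},\\
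f(x)&=(\norm{x}-R-1)_+-\sup_k\;2^{-k}\Big(1-\frac{\norm{x-x^k}}{r_k}\Big)_+.
\end{align*}
Since $\beta_k\to0$, both suprema are uniform limits of finite maxima, so $f$ and $g$ are continuous.
If $r_k=\beta_k\ge2^{-k}$, every term is $1$-Lipschitz in each of $x$ and $y$, so $f$ and $g$ are Lipschitz.
We have $g\le1$ on $X\times Y$.
If $\norm{x}<R+2$, then $g(x,y)>0$ for $\norm{y}=R+2$.
If $\norm{x}\ge R+2$, then $g(x,\cdot)=0$ and $f(x)=\norm{x}-R-1$.
Hence $f^*=1$.

Suppose that $Y^{LBD,\ell}=\set{y^j:j<\ell}$, and note that $g(\cdot,y^j)=h(\cdot,y^j)$.
For $j<\ell$, the $k$th term of $h(x^\ell,y^j)$ vanishes for every $k$.
Indeed, if $k<\ell$ then $\norm{x^\ell-x^k}\ge r_k$, and if $k\ge\ell$ then $k>j$ and $\norm{y^j-y^k}\ge r_k$.
So $x^\ell$ is feasible at iteration $\ell$.

On the other hand, the constraint indexed by $y^j$ excludes the open ball of radius $r_j$ about $x^j$.
On the feasible set of iteration $\ell$, the terms of the supremum in $f$ with $k<\ell$ therefore vanish.
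Thus $f\ge-2^{-\ell}$ on this set, with equality exactly at $x^\ell$, and so $\bx^\ell=x^\ell$.
Finally $g(x^\ell,y^\ell)\ge\beta_\ell\ge\alpha_\ell g^*(x^\ell)$ and $\beta_\ell>0$, so $\by^\ell=y^\ell$ satisfies \eqref{eq:oracle}.
By induction we obtain a run with $f^{LBD,\ell}=-2^{-\ell}$.
\end{proof}

\subsection{Sharpened claims}

We now show that the counterexamples account for every schedule that fails.
For smooth constraints, separation of the iterates does not give the right exponent.
Instead we associate with each cut the set of all balls that contain the iterate and lie inside a ball removed by the cut.
These sets are disjoint, and their volumes in the space of centers and radii can be computed exactly.
The computation rests on two classical facts: inclusion of balls is the causal order of Minkowski space (see \cite{meyer}), and the volume of a causal diamond in that space depends only on its proper time (see \cite{bgs}).
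We include what is needed.

\begin{lemma}
\label{lem:balls}
Let $z^1,\dots,z^N$ lie in the closed unit ball of $\R^d$.
Let $q_k(z)=\rho_k^2-\norm{z-c^k}^2$, where $c^k\in\R^d$ and $0<\rho_k\le\rho$.
Suppose that
\[
q_k(z^k)>0\;\;\forall k,\qquad q_k(z^\ell)\le0\;\;\forall\ell>k,\qquad q_k(z^\ell)\le E\;\;\forall k,\ell.
\]
Then
\[
\sum_{k=1}^Nq_k(z^k)^{(d+1)/2}\le(d+1)(2+2\rho)^d\sqrt E.
\]
\end{lemma}
\begin{proof}
Define
\[
D_k=\set{(w,t)\in\R^d\times\R:\norm{w-z^k}<t<\rho_k-\norm{w-c^k}}.
\]
These sets are pairwise disjoint.
Indeed, if $(w,t)\in D_k\cap D_\ell$ with $\ell>k$, then
\[
\norm{z^\ell-c^k}\le\norm{z^\ell-w}+\norm{w-c^k}<t+(\rho_k-t)=\rho_k,
\]
contrary to $q_k(z^\ell)\le0$.

Next we compute the volume of $D_k$.
For this purpose we may translate and apply an orthogonal map so that $z^k=0$ and $c^k=\sigma e_1$, with $0\le\sigma<\rho_k$.
Put $\tau=(\rho_k^2-\sigma^2)^{1/2}=q_k(z^k)^{1/2}$.
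Then $D_k=C\cap((\sigma e_1,\rho_k)-C)$, where
\[
C=\set{(w,t):\norm{w}<t}=\set{(w,t):t+w_1>0,\;\;(t+w_1)(t-w_1)>w_2^2+\dots+w_d^2}.
\]
Consider the linear map that multiplies $t+w_1$ by $\tau/(\rho_k+\sigma)$, multiplies $t-w_1$ by the reciprocal $\tau/(\rho_k-\sigma)$, and fixes $w_2,\dots,w_d$.
It has determinant $1$, maps $C$ onto itself, and sends $(\sigma e_1,\rho_k)$ to $(0,\tau)$.
It therefore maps $D_k$ onto the double cone $\set{(w,t):\norm{w}<t<\tau-\norm{w}}$, and
\begin{equation}
\label{eq:vol}
\vol D_k=2\int_0^{\tau/2}\omega_dt^d\,dt=\frac{\omega_d}{(d+1)2^d}\,q_k(z^k)^{(d+1)/2}.
\end{equation}

Finally we show that all the $D_k$ lie in one thin layer.
Let $\delta(w)=\min_j\norm{w-z^j}$, and let $(w,t)\in D_k$.
Then $\delta(w)<t\le\rho$ and $\norm{w}<1+\rho$.
Take $j$ attaining $\delta(w)$ and put $u=\norm{w-c^k}$.
Since $\rho_k>t+u$ and $\norm{z^j-c^k}\le\delta(w)+u$,
\[
E\ge q_k(z^j)>(t+u)^2-(\delta(w)+u)^2\ge(t-\delta(w))^2.
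\]
Hence every $D_k$ is contained in
\[
\set{(w,t):\norm{w}<1+\rho,\;\;\delta(w)<t<\delta(w)+\sqrt E},
\]
which has volume $\omega_d(1+\rho)^d\sqrt E$.
Summing \eqref{eq:vol} gives the result.
\end{proof}

Only a one-sided form of smoothness, in one of the two variables, is needed to apply this.
Let $M>0$.
Call a function $\varphi:Z\to\R$ \emph{$M$-regular} if $Z$ lies in the closed unit ball, $\varphi\le M$, and for each $z\in Z$ there is a vector $p$ with $\norm{p}\le M$ such that
\[
\varphi(z')\ge\varphi(z)+p^{\mathsf T}(z'-z)-M\norm{z'-z}^2,\qquad\forall z'\in Z.
\]
The condition on $Z$ is a choice of scale.
We say that \eqref{eq:sip} is of \emph{type} $(d,M)$ if at least one of the following holds:
\begin{itemize}
\item[(a)] $d=n$, and $g(\cdot,y)$ is $M$-regular on $X$ for every $y\in Y$;
\item[(b)] $d=m$, and $g(x,\cdot)$ is $M$-regular on $Y$ for every $x\in X$.
\end{itemize}

\begin{theorem}
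\label{thm:rate}
Take any schedule.
In every run on an instance of type $(d,M)$, and for every $\epsilon>0$,
\begin{equation}
\label{eq:count}
\sum_{k\,:\,g^*(\bx^k)\ge\epsilon}\alpha_k^{(d+1)/2}\le\Big(\frac{288M}{\epsilon}\Big)^{d/2}.
\end{equation}
Moreover, let $d=\min\set{n,m}$ and $N<\infty$.
Let $W_N$ be the supremum of $\min_{k\le N}g^*(\bx^k)$ over all instances of type $(d,M)$ and all runs with at least $N$ cuts.
Then
\begin{equation}
\label{eq:sharp}
\tfrac1{384}\,M(1+A_N)^{-2/d}\le W_N\le1152\,M(1+A_N)^{-2/d}.
\end{equation}
\end{theorem}
\begin{proof}
For each iteration that makes a cut, write $v_k=g(\bx^k,\by^k)$ and $\epsilon_k=g^*(\bx^k)$, so that $0<v_k\le\epsilon_k\le M$.
Put $s=(d+1)/2$.
We first show that
\begin{equation}
\label{eq:level}
\sum_{k\,:\,\epsilon_k\le E}v_k^s\le(d+1)(18M)^{d/2}\sqrt E,\qquad\forall E>0.
\end{equation}

Let $I$ be a finite set of cuts with $\epsilon_k\le E$.
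In case (a), put $z^k=\bx^k$ and $\varphi_k=g(\cdot,\by^k)$, and list $I$ in increasing order.
In case (b), put $z^k=\by^k$ and $\varphi_k=g(\bx^k,\cdot)$, and list $I$ in decreasing order.
In both cases $\varphi_k(z^k)=v_k$, and $\varphi_k(z^\ell)\le E$ for all $k,\ell\in I$.
By \eqref{eq:later}, also $\varphi_k(z^\ell)\le0$ whenever $\ell$ is listed after $k$.

Let $p^k$ be the vector given by the regularity of $\varphi_k$ at $z^k$.
Completing the square shows that $\varphi_k\ge Mq_k$, with equality at $z^k$, where
\[
q_k(z)=\rho_k^2-\norm{z-c^k}^2,\qquad c^k=z^k+\frac{p^k}{2M},\qquad\rho_k^2=\frac{v_k}M+\frac{\norm{p^k}^2}{4M^2}\le\frac54.
\]
Lemma~\ref{lem:balls}, with $\rho=\sqrt5/2$ and with $E/M$ in place of $E$, gives
\[
\sum_{k\in I}(v_k/M)^s\le(d+1)(2+\sqrt5)^d\sqrt{E/M}.
\]
As $(2+\sqrt5)^2<18$ and $I$ was arbitrary, \eqref{eq:level} follows.

By \eqref{eq:oracle} we have $\alpha_k^s\le v_k^s\epsilon_k^{-s}=s\,v_k^s\int_{\epsilon_k}^\infty E^{-s-1}\,dE$.
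Summing these nonnegative terms and using \eqref{eq:level},
\[
\sum_{k\,:\,\epsilon_k\ge\epsilon}\alpha_k^s
\le s\int_\epsilon^\infty E^{-s-1}\sum_{k\,:\,\epsilon_k\le E}v_k^s\;dE
\le\frac{(d+1)^2}{d}\Big(\frac{18M}\epsilon\Big)^{d/2}.
\]
Since $(d+1)^2/d\le2(d+1)\le16^{d/2}$, this proves \eqref{eq:count}.

We turn to \eqref{eq:sharp}.
If $A_N\ge1$, take $\epsilon=\min_{k\le N}\epsilon_k$ in \eqref{eq:count} to get
$\epsilon\le288MA_N^{-2/d}\le1152M(1+A_N)^{-2/d}$.
If $A_N<1$, then $\epsilon_1\le M\le4M(1+A_N)^{-2/d}$.
This is the upper bound.

For the lower bound, embed the sets $X$ and $Y$ of \eqref{eq:cex} in $\R^n$ and $\R^m$ by appending zero coordinates.
The constraint function is at most $1$, its gradient in either variable has norm $2\norm{x-y}\le3$, and its Hessian in either variable is $-2$ times the identity.
After multiplication by $M/3$, which does not change the possible runs, the instance is of type $(d,M)$.
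Lemma~\ref{lem:cex} now gives a run with $g^*(\bx^k)=\frac M{384}(1+A_N)^{-2/d}$ for all $k\le N$.
\end{proof}

We can now state the sharp form of Lemma~\ref{lem:known}.
The schedule need not be monotone and may contain zeros.

\begin{theorem}
\label{thm:main}
Fix $n,m\ge1$ and let $d=\min\set{n,m}$.
A schedule $\alpha$ is
\begin{itemize}
\item[(i)] safe for continuous $g$ if and only if $\limsup_k\alpha_k>0$;
\item[(ii)] safe for $g$ Lipschitz on $X\times Y$ if and only if $S_n^\downarrow(\alpha)=\infty$ or $S_m^\uparrow(\alpha)=\infty$;
\item[(iii)] safe for $g$ twice continuously differentiable on a neighborhood of $X\times Y$ if and only if
\[
\sum_{k=1}^\infty\alpha_k^{(d+1)/2}=\infty.
\]
\end{itemize}
The condition in (iii) remains necessary for strictly feasible problems with linear $f$, quadratic $g$, and convex $X$ and $Y$.
All three conditions remain necessary under any rule for choosing among the minimizers of \eqref{eq:lbd}.
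\end{theorem}
\begin{proof}
For sufficiency, suppose that $f^{LBD,k}\not\to f^*$ in some run.
By Lemma~\ref{lem:feas} the run is infinite and $g^*(\bx^k)\ge\epsilon>0$ for all $k$.
By \eqref{eq:oracle} and \eqref{eq:later}, for all $\ell>k$,
\begin{equation}
\label{eq:diff}
\alpha_k\epsilon\le g(\bx^k,\by^k)-g(\bx^\ell,\by^k),\qquad
\alpha_\ell\epsilon\le g(\bx^\ell,\by^\ell)-g(\bx^\ell,\by^k).
\end{equation}
We show that the stated condition fails in each case.

Case (i) is the argument of \cite{hpt} applied to a subsequence.
If $\limsup_k\alpha_k>0$, take a subsequence along which $\alpha_k$ is bounded away from zero and $\bx^k$ converges.
For consecutive indices $k<\ell$ of this subsequence, the first difference in \eqref{eq:diff} tends to zero by uniform continuity of $g$.
This is a contradiction.

In case (ii) we use the packing argument of \cite{mb} with unequal radii.
Let $L>0$ be a Lipschitz constant of $g$.
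By \eqref{eq:diff}, $\norm{\bx^\ell-\bx^k}\ge\alpha_k\epsilon/L$ and $\norm{\by^\ell-\by^k}\ge\alpha_\ell\epsilon/L$ for $\ell>k$.
If $(b_k)_{k\in I}$ is nonincreasing and $0\le b_k\le\alpha_k$, then $(b_k+b_\ell)/2\le\alpha_k$ for $k<\ell$ in $I$.
The open balls of radii $b_k\epsilon/(2L)$ about the points $\bx^k$, $k\in I$, are therefore disjoint.
They lie within distance $\epsilon/(2L)$ of $X$, so comparing volumes bounds $\sum_{k\in I}b_k^n$ independently of $I$ and $b$.
Thus $S_n^\downarrow(\alpha)<\infty$.
For nondecreasing $b$ we have $(b_k+b_\ell)/2\le\alpha_\ell$, and the same argument with the points $\by^k$ gives $S_m^\uparrow(\alpha)<\infty$.

In case (iii), rescale the variables so that $X$ and $Y$ lie in the unit balls.
Multiplying by a smooth cutoff equal to $1$ near $X\times Y$, we may assume that $g$ is twice continuously differentiable on $\R^n\times\R^m$ with compact support.
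By Taylor's theorem the instance is of type $(n,M)$ and of type $(m,M)$ for some $M$.
Hence it is of type $(d,M)$, and \eqref{eq:count} gives $A_\infty<\infty$.

For necessity in (i), suppose that $\alpha_k\to0$.
The choices $x^k=2^{1-k}e_1\in\R^n$, $y^k=2^{1-k}e_1\in\R^m$ and $r_k=2^{-k}$ satisfy \eqref{eq:sep}, so Lemma~\ref{lem:real} gives a failing run.

For necessity in (ii), suppose that $S_n^\downarrow(\alpha)$ and $S_m^\uparrow(\alpha)$ are finite.
Taking $b$ constant in the definition shows that $\alpha_k\to0$.
Also $S_n^\downarrow(\beta)$ and $S_m^\uparrow(\beta)$ are finite, so Lemma~\ref{lem:place} provides bounded sequences satisfying \eqref{eq:sep} with $r_k=\beta_k$.
Lemma~\ref{lem:real} gives a failing run with Lipschitz $g$.

For necessity in (iii), suppose that $A_\infty<\infty$.
Apply Lemma~\ref{lem:cex} with $N=\infty$, appending zero coordinates as before.
The last two assertions follow from the form of \eqref{eq:cex}, and because the minimizers are arbitrary in Lemma~\ref{lem:cex} and unique in Lemma~\ref{lem:real}.
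\end{proof}

\section{Remarks}

For a nonincreasing schedule the quantities in Theorem~\ref{thm:main}(ii) reduce to $S_n^\downarrow(\alpha)=\sum_k\alpha_k^n$ and $S_m^\uparrow(\alpha)=\sup_kk\alpha_k^m$.
Consider $\alpha_k=k^{-\gamma}$ with $\gamma>0$.
It is never safe for continuous $g$.
It is safe for Lipschitz $g$ exactly when $\gamma\le1/n$ or $\gamma<1/m$, and for smooth $g$ exactly when $\gamma\le2/(d+1)$.
In particular, for a smooth constraint indexed by an interval, it is enough to find a fraction $1/k$ of the largest violation at iteration $k$, whatever the number of decision variables.

For a constant schedule $\alpha>0$, the setting of Lemma~\ref{lem:known}, inequality \eqref{eq:count} shows that on an instance of type $(d,M)$ at most
\[
\alpha^{-(d+1)/2}\,(288M/\epsilon)^{d/2}
\]
iterates fail to be $\epsilon$-feasible.
With $\alpha=1$ this applies to the unmodified method of \cite{bf}, and for smooth $g$ it at least halves the exponent in the packing bound.
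As in \cite[Proposition~7]{tjk}, a stability assumption converts this into a rate for the bounds themselves.
If $f(x)\ge f^*-\kappa\,g^*(x)_+$ on $X$ for some $\kappa\ge0$, then $f^*-f^{LBD,N}\le288\,\kappa MA_N^{-2/d}$ for any schedule with $A_N>0$.

The sharpness in Theorem~\ref{thm:rate} is in the worst-case sense, as the parameter $\epsilon$ of \eqref{eq:cex} depends on $A_N$.
The counterexamples are also nonconvex in $x$.
The upper bounds apply to convex problems as well, but we do not claim that they are sharp for that subclass, where better rates can hold~\cite{oc}.

\begin{thebibliography}{99}

\bibitem{bgs}
C.~Berthiere, G.~Gibbons, and S.~N. Solodukhin.
Comparison theorems for causal diamonds.
arXiv:1507.03619, 2015.

\bibitem{bf}
J.~W. Blankenship and J.~E. Falk.
Infinitely constrained optimization problems.
\emph{Journal of Optimization Theory and Applications}, 19(2):261--281, 1976.

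\bibitem{dm}
H.~Djelassi and A.~Mitsos.
A hybrid discretization algorithm with guaranteed feasibility for the global solution of semi-infinite programs.
\emph{Journal of Global Optimization}, 68:227--253, 2017.

\bibitem{hpt}
S.~M. Harwood, D.~J. Papageorgiou, and F.~Trespalacios.
A note on semi-infinite program bounding methods.
arXiv:1912.01763, 2019.

\bibitem{jdm}
D.~Jungen, H.~Djelassi, and A.~Mitsos.
Adaptive discretization-based algorithms for semi-infinite programs with unbounded variables.
\emph{Mathematical Methods of Operations Research}, 2022.
doi:10.1007/s00186-022-00792-y.

\bibitem{knowlton}
K.~C. Knowlton.
A fast storage allocator.
\emph{Communications of the ACM}, 8(10), 1965.

\bibitem{meyer}
D.~A. Meyer.
Spherical containment and the Minkowski dimension of partial orders.
\emph{Order}, 10:227--237, 1993.

\bibitem{mitsos}
A.~Mitsos.
Global optimization of semi-infinite programs via restriction of the right-hand side.
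\emph{Optimization}, 60(10--11):1291--1308, 2011.

\bibitem{mb}
A.~Mutapcic and S.~Boyd.
Cutting-set methods for robust convex optimization with pessimizing oracles.
\emph{Optimization Methods and Software}, 24(3):381--406, 2009.

\bibitem{nov}
M.~Novikov.
A closed-form convergence criterion for the weak greedy algorithm.
arXiv:2606.14467, 2026.

\bibitem{oc}
A.~Oustry and M.~Cerulli.
Convex semi-infinite programming algorithms with inexact separation oracles.
\emph{Optimization Letters}, 19(3):437--462, 2025.

\bibitem{tem}
V.~N. Temlyakov.
A criterion for convergence of weak greedy algorithms.
\emph{Advances in Computational Mathematics}, 17:269--280, 2002.

\bibitem{tjk}
E.~M. Turan, J.~J\"aschke, and R.~Kannan.
Optimality-based discretization methods for the global optimization of nonconvex semi-infinite programs.
arXiv:2303.00219v1, 2023.

\bibitem{vit}
A.~P. Vinod, A.~Israel, and U.~Topcu.
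Constrained, global optimization of functions with Lipschitz continuous gradients.
arXiv:2011.08997, 2020.

\end{thebibliography}

\end{document}
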